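# Information divergence as a majorizing measure integral, and sharp metric bounds for capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We show that information divergence $D(P\|Q)$ is the least value of a majorizing measure integral centred at $P$, taken over all ways of writing $Q$ as a mixture. The metric involved is equivalent to the square root of triangular discrimination. As a result, the redundancy of a Bayes mixture for $n$ independent observations is bounded by the prior masses of metric balls alone, with no condition on likelihood ratios. For every prescribed system of masses, some model comes within one nat of this bound for all $n$. We then prove a majorizing measure theorem for capacity. For every metric space and every $n$, it determines, up to a universal factor, the largest minimax redundancy and the largest minimax divergence risk among families whose triangular discriminations are at most the squared distances.**

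*Keywords*— **Information divergence, triangular discrimination, Hellinger distance, capacity, redundancy, majorizing measures.**

## I. Introduction

Two distributions may be close in triangular discrimination $\Delta$ and yet have infinite information divergence $D$. Topsøe [19] recovered $D(P\|Q)$, up to constants, from the values of $\Delta$ along successive midpoints of $P$ and $Q$. He pointed out the relevance of such results to statistical theories in which divergence must be handled through a true metric. This raises a general question: what do metric data alone imply about divergence, redundancy and capacity?

We work with the discrimination

$$S(P,Q)=1-\Big(\int\sqrt{pq}\Big)^2 ,$$

which lies between $\frac12\Delta$ and $\Delta$ and is the square of a metric. Our first result is the identity

$$D(P\|Q)=\min\int_0^1\log\frac{1}{\mu\{\theta: S(P,P_\theta)\le x\}}\,dx , \tag{1}$$

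where the minimum is over all representations $Q=\int P_\theta\,d\mu(\theta)$.

The integral in (1) is of the type used by Fernique and Talagrand for Gaussian processes. It leads to an upper bound for the minimax redundancy of an arbitrary family of memoryless sources in terms of their pairwise distances. Our second result shows that this bound is best possible, up to a universal factor, *for each individual metric space*. In particular, we characterize the metric spaces which force finite capacity.

Earlier work is discussed in Section VI.

## II. Definitions and auxiliary results

Alphabets are standard Borel spaces, distributions are probability measures, and logarithms are natural. With densities $p,q$ relative to a common dominating measure, put

$$\Delta(P,Q)=\int\frac{(p-q)^2}{p+q},\qquad h^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2 .$$

Then

$$\tfrac12\Delta\le S\le 2h^2\le\Delta\le 4h^2. \tag{2}$$

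The first inequality follows from $1-\frac12\Delta=\int 2pq/(p+q)$ and Cauchy–Schwarz. The second follows from $S=1-(1-h^2)^2$. The last two hold for the integrands.

We need four more properties.

- $\sqrt S$ is a Hilbertian metric, since $S(P,Q)=\|g_P-g_Q\|_2^2$ with $g_P=2^{-1/2}\sqrt p\otimes\sqrt p$.
- For product measures, $1-S(P^n,Q^n)=(1-S(P,Q))^n$.
- Reduction to a finite partition does not increase $S$, and $D$ is the supremum of its values over such reductions.
- On a finite alphabet $S(P,\cdot)$ is convex, because $1-S(P,Q)=\sum_{i,j}\sqrt{p_ip_j}\sqrt{q_iq_j}$.

A *mixture* consists of a probability measure $\mu$ and a Markov kernel $\theta\mapsto P_\theta$. Its *barycentre* is $\int P_\theta\,d\mu$. Its *profile* at $P$ and its *majorizing integral* at $P$ are

$$m(x)=\mu\{\theta:S(P,P_\theta)\le x\},\qquad M(P;\mu)=\int_0^1\log\frac1{m(x)}\,dx .$$

Let $\mathcal P=(P_t)_{t\in T}$ be any family of distributions. The letter $\pi$ always denotes a finitely supported distribution on $T$. The transmission rate and the capacity for $n$ independent observations are

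$$I_n(\pi)=\sum_t\pi_t\,D\Big(P_t^n\,\Big\|\sum_s\pi_sP_s^n\Big),\qquad R_n=\sup_\pi I_n(\pi).$$

By the general redundancy–capacity theorem [12], [8], $R_n$ is also the *minimax redundancy* $\inf_Q\sup_tD(P_t^n\|Q)$. The *minimax risk* is

$$r_n=\inf_{\hat P}\sup_t\mathbb E_t\,D\big(P_t\|\hat P(X_1,\dots,X_n)\big).$$

Given a distribution $Q$ for $n$ letters, use the average of its $n$ successive conditional distributions as an estimator. The chain rule and convexity then give the known inequality [1], [21]

$$r_{n-1}\le R_n/n . \tag{3}$$

Now let $(T,d)$ be a metric space. Balls are indexed by their squared radius: $B(t,x)=\{s:d(s,t)^2\le x\}$. For $0<\delta\le1$, define

$$\Gamma_\delta(\pi)=\sum_t\pi_t\int_0^\delta\log\frac1{\pi(B(t,x))}\,dx,\qquad \Gamma_\delta=\Gamma_\delta(T,d)=\sup_\pi\Gamma_\delta(\pi). \tag{4}$$

The following standard facts identify $\Gamma_\delta$ as a majorizing measure functional.

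**Lemma 1:** For a countably supported distribution $\mu$ on $T$, put $f_t(\mu)=\int_0^\delta\log(1/\mu(B(t,x)))\,dx$.

(a) $\Gamma_\delta\le4\sup_tf_t(\mu)$. If $T$ is finite, some $\mu$ has $\max_tf_t(\mu)\le\Gamma_\delta$.

(b) If $N(x)$ is the least number of sets of squared diameter at most $x$ which cover $T$, then $\Gamma_\delta\le\int_0^\delta\log N(x)\,dx$.

*Proof:* If $t\in B(s,x)$, then $B(s,x)\subseteq B(t,4x)$. By Jensen's inequality,

$$\sum_t\pi_t\log\frac{\mu(B(t,x))}{\pi(B(t,4x))}\le\log\sum_s\mu_s\sum_{t\in B(s,x)}\frac{\pi_t}{\pi(B(t,4x))}\le0 .$$

Integration over $0<x<\delta/4$ gives the first claim.

For finite $T$, each $f_t$ is a continuous function into $[0,\infty]$, finite exactly when $\mu_t>0$. Hence the closed sets $\{\mu:f_t(\mu)=\min_sf_s(\mu)\}$ satisfy the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma and have a common point $\mu$. At this point every $f_t(\mu)$ equals $\Gamma_\delta(\mu)$.

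For (b), observe that $\sum_t\pi_t\log(1/\pi(B(t,x)))$ is at most the entropy of any partition into sets of squared diameter at most $x$. ∎

## III. A connection between information divergence and majorizing integrals

We begin with the effect of adding one component to a mixture.

**Lemma 2:** For distributions $P,Q,U$ on a finite alphabet and $0<\alpha\le1$,

$$D(P\|\alpha Q+(1-\alpha)U)\le D(P\|Q)+S(P,U)\log\frac1\alpha . \tag{5}$$

*Proof:* We may assume that $D(P\|Q)<\infty$. For $\alpha\le w\le1$, put $Q_w=(\alpha Q+(w-\alpha)U)/w$. With sums over the letters having $p_i>0$, differentiation gives

$$w\,\frac{d}{dw}D(P\|Q_w)=1-\sum_i\frac{p_iu_i}{q_{w,i}} .$$

By Cauchy–Schwarz, and since $\sum_iq_{w,i}\le1$, the last sum is at least $(\sum_i\sqrt{p_iu_i})^2$. Thus the derivative is at most $S(P,U)/w$. Integrate from $\alpha$ to $1$. ∎

**Theorem 1:** For all distributions $P$ and $Q$,

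$$D(P\|Q)=\min M(P;\mu), \tag{6}$$

where the minimum is over all mixtures with barycentre $Q$.

*Proof:* We first show that $D(P\|Q)\le M(P;\mu)$ for every such mixture. Reduction to a finite partition commutes with mixing and can only decrease $M$. We may therefore assume that the alphabet is finite. We may also assume that $M<\infty$, so that $m(x)>0$ for $x>0$.

Fix $N\ge2$. For $1\le k\le N$, put $m_k=m(k/N)$, and let $Q_k$ be the barycentre of $\mu$ conditioned on $\{S(P,P_\theta)\le k/N\}$. Then $m_N=1$ and $Q_N=Q$. By convexity of $S(P,\cdot)$,

$$Q_{k+1}=\frac{m_k}{m_{k+1}}Q_k+\Big(1-\frac{m_k}{m_{k+1}}\Big)U_k\quad\text{with}\quad S(P,U_k)\le\frac{k+1}N .$$

Lemma 2 and summation by parts give

$$\begin{aligned}
D(P\|Q)-D(P\|Q_1)&\le\sum_{k=1}^{N-1}\frac{k+1}N\log\frac{m_{k+1}}{m_k}\\
&=\frac1N\log\frac1{m_1}+\frac1N\sum_{k=1}^{N-1}\log\frac1{m_k}\\
&\le\int_0^{1/N}\log\frac1{m(x)}\,dx+M(P;\mu).
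\end{aligned}$$

Let $N\to\infty$. The last integral tends to $0$. Also $S(P,Q_1)\le1/N$, so $Q_1\to P$ and, the alphabet being finite, $D(P\|Q_1)\to0$. The inequality follows.

It remains to attain equality, now on a general alphabet. If $D(P\|Q)=\infty$, any mixture will do. Otherwise put $\ell=dP/dQ$, $a=Q(\ell>0)$ and

$$w(\lambda)=\int\frac{\lambda\ell}{1+\lambda\ell}\,dQ,\qquad\lambda>0 . \tag{7}$$

This function increases strictly from $0$ to $a$. For $0<w<a$, write $w=w(\lambda)$ and define

$$\frac{dP_w}{dQ}=\frac{\ell}{(1+\lambda\ell)^2\,w'(\lambda)} .$$

For $a\le w<1$, put $P_w=Q(\,\cdot\mid\ell=0)$. Let $\mu$ be Lebesgue measure on $(0,1)$. Since $\int_0^\infty\ell(1+\lambda\ell)^{-2}d\lambda=1$ when $\ell>0$, the barycentre is $Q$.

For $w\ge a$ we have $S(P,P_w)=1$, and for $w=w(\lambda)$ we have

$$S(P,P_w)=1-\frac{w(\lambda)^2}{\lambda^2w'(\lambda)} .$$

Consider

$$G(\lambda)=\log\frac{w(\lambda)}{\lambda}+\int\log(1+\lambda\ell)\,dP .$$

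From $w(\lambda)/\lambda=\int(1+\lambda\ell)^{-1}dP$ we find

$$G'(\lambda)=\frac{w'(\lambda)}{w(\lambda)}-\frac{w(\lambda)}{\lambda^2}=S(P,P_{w(\lambda)})\,\frac{w'(\lambda)}{w(\lambda)} .$$

As $D(P\|Q)<\infty$, dominated convergence gives $G(0+)=0$ and $G(\infty)=\log a+D(P\|Q)$. The interval $[a,1)$ contributes $\log(1/a)$, and so

$$\int_0^1S(P,P_w)\,\frac{dw}w=D(P\|Q). \tag{8}$$

Finally, the set $\{w:S(P,P_w)>x\}$ has Lebesgue measure $1-m(x)$. The integral of $1/w$ over it is therefore at least $\log(1/m(x))$. Integrating in $x$ shows that $M(P;\mu)$ is at most the left side of (8). ∎

Multiplicativity of $1-S$ turns Theorem 1 into a bound for Bayes mixtures. Let $\xi_n$ denote the minimum of $n$ independent uniform variables on $[0,1]$.

**Theorem 2:** If a mixture has profile $m$ at $P$, then for every $n\ge1$,

$$D\Big(P^n\Big\|\int P_\theta^n\,d\mu\Big)\le\mathbb E\log\frac1{m(\xi_n)}\le n\int_0^{1/n}\log\frac1{m(x)}\,dx . \tag{9}$$

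Conversely, let $m$ be the distribution function of any distribution on $[0,1]$. There are a distribution $P$ and a mixture with profile $m$ at $P$ such that, for all $n$,

$$D\Big(P^n\Big\|\int P_\theta^n\,d\mu\Big)\ge\mathbb E\log\frac1{m(\xi_n)}-1 . \tag{10}$$

*Proof:* Apply Theorem 1 to $P^n$ and substitute $1-(1-x)^n$ for the variable of integration. This is the distribution function of $\xi_n$, so we obtain the first inequality of (9). The second holds because $\Pr(\xi_n\le x)\le nx$ and $\log(1/m)$ is non-increasing.

For the converse, let $P$ be uniform on $[0,1]$, let $P_\theta$ be uniform on $[\theta,1]$, and let $P_1$ be the point mass at $1$. Then $S(P,P_\theta)=\theta$. Give $\theta$ the distribution function $m$. At a sample with minimum $\xi<1$, the absolutely continuous part of $\int P_\theta^n\,d\mu$ has density

$$\int_{[0,\xi]}(1-\theta)^{-n}d\mu(\theta)\le m(\xi)(1-\xi)^{-n}.$$

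Take logarithms and use $\mathbb E[-n\log(1-\xi_n)]=1$. ∎

Theorem 2 yields an exact integral test. If $\int_0^1\log(1/m)<\infty$, then the redundancy per letter tends to $0$ in every model with profile $m$. If the integral diverges, some model with this profile has infinite redundancy for every $n$.

As another example, suppose only that $m(x)\ge c\,x^{k/2}$ on $[0,1]$. Then (9) bounds the redundancy by

$$\frac k2\Big(1+\frac12+\dots+\frac1n\Big)+\log\frac1c .$$

## IV. A majorizing measure theorem for capacity

**Theorem 3:** Let $(T,d)$ be a metric space and let $n\ge1$.

(a) If a family $(P_t)_{t\in T}$ satisfies $S(P_s,P_t)\le d(s,t)^2$ for all $s,t$, then

$$\max\{R_n/n,\ r_n\}\le\Gamma_{1/n}(T,d). \tag{11}$$

In particular, this holds if $\Delta(P_s,P_t)\le d(s,t)^2$.

(b) There is a family $(W_t)_{t\in T}$ on a countable alphabet, depending on $n$, which satisfies $\Delta(W_s,W_t)\le d(s,t)^2$ for all $s,t$ and

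$$\min\{R_n/n,\ r_n\}\ge10^{-6}\,\Gamma_{1/n}(T,d). \tag{12}$$

The value $\Gamma_{1/n}=\infty$ is allowed.

For (b), we first extract a subset of $T$ with a hierarchical structure. We then build a channel on all of $T$ which reveals this structure.

Fix $0<\delta\le1$ and put $\varepsilon_j=21^{-j}\sqrt\delta$ for $j\ge0$. Call a finite non-empty set $Y\subseteq T$ *$j$-spaced* if, for each $l\in\{j,j+2,j+4,\dots\}$, no distance between points of $Y$ lies in the open interval $(\varepsilon_l,4\varepsilon_l)$. For these $l$, the relation $d\le\varepsilon_l$ is an equivalence relation on $Y$. Its classes are the *$l$-clusters*, and distinct $l$-clusters are at least $4\varepsilon_l$ apart.

If $\nu$ is a distribution on $Y$, let $H_l(\nu)$ be the entropy of the induced distribution on $l$-clusters. Define

$$v_j(Y,\nu)=\sum_{l=j,j+2,\dots}\varepsilon_l^2H_l(\nu).$$

**Lemma 3:** For every $\pi$ there are $j\in\{0,1\}$, a $j$-spaced set $Y$ and a distribution $\nu$ on $Y$ such that $\Gamma_\delta(\pi)\le88401\,v_j(Y,\nu)$.

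*Proof:* Let $T_0$ be the support of $\pi$. For non-empty $E\subseteq T_0$, let $\Phi_j(E)$ be the maximum of $v_j(Y,\nu)$ over $j$-spaced $Y\subseteq E$ and distributions $\nu$ on $Y$. This is non-negative and increases with $E$. For $t\in T_0$ and $j\ge0$, put

$$\varphi_j(t)=\Phi_{j+2}\big(\{s\in T_0:d(s,t)\le\varepsilon_j/2\}\big).$$

Also put $\varphi_{-2}=\Phi_0(T_0)$ and $\varphi_{-1}=\Phi_1(T_0)$.

We construct successively finer partitions $\mathcal E_j$ of $T_0$, starting from $\mathcal E_{-1}=\{T_0\}$. To split a cell $E\in\mathcal E_{j-1}$, choose $y_1\in E$ maximizing $\varphi_j$, and let $E_1$ consist of the points of $E$ within distance $5\varepsilon_j$ of $y_1$. Repeat on $E\setminus E_1$, and continue until $E$ is exhausted. This gives cells $E_i$ with centres $y_i$ such that

$$\operatorname{diam}E_i\le10\varepsilon_j,\qquad d(y_i,y_{i'})>5\varepsilon_j\ \ (i\ne i'),\qquad\varphi_j\le\varphi_j(y_i)\ \text{on }E_i .$$

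Put $b_i=\pi(E_i)/\pi(E)$. Let $(Y_i,\nu_i)$ attain $\varphi_j(y_i)$, and set $Y=\bigcup_iY_i$ and $\nu=\sum_ib_i\nu_i$. Each $Y_i$ has diameter at most $\varepsilon_j$, and different $Y_i$ are more than $4\varepsilon_j$ apart. Hence $Y$ is $j$-spaced and its $j$-clusters are the $Y_i$. By concavity of entropy at the finer levels,

$$v_j(Y,\nu)\ge\varepsilon_j^2H(b)+\sum_ib_i\varphi_j(y_i)\ge\varepsilon_j^2H(b)+\sum_{t\in E}\frac{\pi_t}{\pi(E)}\varphi_j(t). \tag{13}$$

On the other hand,

$$v_j(Y,\nu)\le\varphi_{j-2}(t)\quad\text{for every }t\in E. \tag{14}$$

For $j=0,1$ this holds by definition. For $j\ge2$ it holds because $Y$ lies within distance $10\varepsilon_{j-1}+\varepsilon_j/2\le\varepsilon_{j-2}/2$ of $t$.

Combine (13) and (14) and average over $E$. With entropies computed under $\pi$,

$$\varepsilon_j^2H(\mathcal E_j\mid\mathcal E_{j-1})\le\sum_t\pi_t\big(\varphi_{j-2}(t)-\varphi_j(t)\big).$$

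The even and odd terms telescope separately, so

$$\sum_{j\ge0}\varepsilon_j^2H(\mathcal E_j\mid\mathcal E_{j-1})\le\Phi_0(T_0)+\Phi_1(T_0). \tag{15}$$

If $x\ge100\varepsilon_j^2$, then $B(t,x)$ contains the cell of $\mathcal E_j$ which holds $t$. Splitting the integral in (4) at the points $100\varepsilon_j^2$ and using the chain rule for entropy, we get

$$\Gamma_\delta(\pi)\le\sum_{j\ge1}100\,\varepsilon_{j-1}^2H(\mathcal E_j)\le44100\cdot\frac{441}{440}\sum_{j\ge0}\varepsilon_j^2H(\mathcal E_j\mid\mathcal E_{j-1}).$$

By (15), this is at most $88401\max\{\Phi_0(T_0),\Phi_1(T_0)\}$. ∎

**Lemma 4:** Let $Y\subseteq T$ be $j$-spaced and let $\nu$ be a distribution on $Y$. There is a family $(W_t)_{t\in T}$ on a countable alphabet with a distinguished letter $e$ such that

$$\Delta(W_s,W_t)\le d(s,t)^2,\qquad W_t(e)\ge1-\delta/8,\qquad I_1(\nu)\ge v_j(Y,\nu)/9 .$$

Moreover, $W_t(e)$ is constant on $Y$.

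*Proof:* Let $l$ range over $j,j+2,\dots$. Let $\psi_l(u)$ be the length of $[\varepsilon_{l+2},\varepsilon_l]\cap[u,\infty)$. The intervals $[\varepsilon_{l+2},\varepsilon_l]$ have disjoint interiors, so

$$\sum_l\psi_l(u)\le\sqrt\delta,\qquad\sum_l|\psi_l(u)-\psi_l(u')|\le|u-u'| . \tag{16}$$

For $t\in T$, define a vector $z_t$, indexed by the pairs $(l,Z)$ with $Z$ an $l$-cluster, by

$$z_t(l,Z)=\psi_l(d(t,Z)).$$

Say that $t$ is *attached* to the $l$-cluster $Z$ if $d(t,Z)<\varepsilon_l$. At each level, $t$ is attached to at most one cluster, and then $d(t,Z)=d(t,Y)$. Thus the block of $z_t$ at level $l$ has at most one non-zero entry, and the sum of its entries is $\psi_l(d(t,Y))$. In particular, $\|z_t\|_2^2\le\delta$.

Fix $s,t\in T$. If they are attached to different $l$-clusters, then $d(s,t)>2\varepsilon_l$, and level $l$ contributes at most $2\varepsilon_l^2$ to $\|z_s-z_t\|_2^2$. Summing a geometric series shows that these levels together contribute at most $d(s,t)^2$.

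Every other level contributes $\big(\psi_l(d(s,Y))-\psi_l(d(t,Y))\big)^2$. By (16), these terms also sum to at most $d(s,t)^2$. Hence

$$\|z_s-z_t\|_2^2\le2\,d(s,t)^2 .$$

Now set

$$W_t(l,Z)=\tfrac18z_t(l,Z)^2,\qquad W_t(e)=1-\tfrac18\|z_t\|_2^2 .$$

The function $u\mapsto\sqrt{1-u^2}$ is $1$-Lipschitz on $[0,1/\sqrt8\,]$. Therefore the letter $e$ contributes at most $\frac18\|z_s-z_t\|_2^2$ to $2h^2(W_s,W_t)$. By (2),

$$\Delta(W_s,W_t)\le4h^2(W_s,W_t)\le\tfrac12\|z_s-z_t\|_2^2\le d(s,t)^2 .$$

For an input $t\in Y$, the channel outputs $l$ together with the $l$-cluster of $t$ with probability $\frac18(440/441)^2\varepsilon_l^2$. This probability does not depend on $t$ and exceeds $\varepsilon_l^2/9$. The remaining claims follow. ∎

*Proof of Theorem 3:* (a) The profile of $\pi$ at $P_t$ is at least $\pi(B(t,x))$. Averaging (9) over $t$ gives $I_n(\pi)\le n\Gamma_{1/n}(\pi)$, and hence $R_n\le n\Gamma_{1/n}$. By (3), $r_n\le\Gamma_{1/(n+1)}\le\Gamma_{1/n}$.

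(b) Take $\delta=1/n$. If $\Gamma_\delta<\infty$, choose $\pi$ with $\Gamma_\delta(\pi)\ge0.95\,\Gamma_\delta$. Lemmas 3 and 4 give a family $(W_t)$ with

$$R_1\ge\frac{0.95}{9\cdot88401}\,\Gamma_\delta\ge\frac87\cdot10^{-6}\,\Gamma_\delta . \tag{17}$$

If $\Gamma_\delta=\infty$, the lemmas give families $W^{(k)}$ and inputs $\nu_k$ with transmission rate at least $4^k$, for $k\ge1$. Let their alphabets share only the letter $e$, and put $W_t=\sum_k2^{-k}W_t^{(k)}$. Joint convexity of $\Delta$ preserves the metric condition. Merging the letters of all the other families with $e$ shows that $R_1\ge2^{-k}4^k$ for every $k$. Thus (17) holds in this case too.

In both cases $W_t(e)\ge1-1/(8n)$. A sample of size $k\le n$ therefore consists only of the letter $e$ with probability at least $7/8$, whatever $t$ is. On this event an estimator returns one fixed distribution $Q$, and $\sup_tD(W_t\|Q)\ge R_1$. Hence $r_k\ge\frac78R_1$ for all $k\le n$. Together with (3) and (17), this proves (12). ∎

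## V. Some consequences

Theorem 3 immediately gives two criteria.

**Corollary 1:** Let $(T,d)$ be a metric space, and consider all families with $\Delta(P_s,P_t)\le d(s,t)^2$.

(a) Every such family has finite capacity $R_1$ if and only if $\Gamma_1(T,d)<\infty$.

(b) The redundancy per letter $R_n/n$ tends to $0$ uniformly over these families if and only if $\Gamma_\delta(T,d)\to0$ as $\delta\to0$. The same holds for $r_n$.

Next we prescribe the distances from below as well as from above. We use two inequalities of Haussler and Opper [9, Theorem 1]:

$$-\sum_t\pi_t\log\sum_s\pi_s\big(1-S(P_s,P_t)\big)^{n/2}\le I_n(\pi)\le-\sum_t\pi_t\log\sum_s\pi_se^{-nD(P_t\|P_s)} . \tag{18}$$

Let $\Lambda_n(\mathcal P)$ be the supremum over $\pi$ of the left side. By (18) and (11), every set $\mathcal P$ of distributions satisfies

$$\Lambda_n(\mathcal P)\le R_n(\mathcal P)\le n\,\Gamma_{1/n}(\mathcal P,\sqrt\Delta). \tag{19}$$

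Both bounds depend only on pairwise discriminations. The next theorem shows that each is attained in order, for every $\mathcal P$, after a bounded distortion of the metric.

**Theorem 4:** Let $\mathcal P=(P_t)$ be a family of distinct distributions.

(a) For every $n$ and $0<\eta<1$, there is a family $\mathcal P'=(P'_t)$ with

$$(1-\eta)\Delta(P_s,P_t)\le\Delta(P'_s,P'_t)\le\Delta(P_s,P_t)$$

and $R_n(\mathcal P')\ge10^{-6}\eta\,n\,\Gamma_{1/n}(\mathcal P,\sqrt\Delta)$.

(b) If $\mathcal P$ is dominated by a $\sigma$-finite measure, there is a family $\mathcal P''=(P''_t)$ with

$$\tfrac15S(P_s,P_t)\le S(P''_s,P''_t)\le\tfrac14S(P_s,P_t)$$

and $R_n(\mathcal P'')\le\Lambda_n(\mathcal P)$ for all $n$.

*Proof:* (a) Take $(W_t)$ from Theorem 3(b), applied to the metric $\sqrt\Delta$. On the disjoint union of the two alphabets, put $P'_t=(1-\eta)P_t+\eta W_t$. Then

$$\Delta(P'_s,P'_t)=(1-\eta)\Delta(P_s,P_t)+\eta\Delta(W_s,W_t),$$

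which gives the metric inequalities.

Now discard the observations from the original alphabet. What remains is a sample from $W_t$ whose size is binomial with mean $\eta n$ and independent of $t$. For fixed $\pi$, the rate $I_k(\pi)$ is concave in $k$ and vanishes at $0$, so $I_k(\pi)\ge(k/n)I_n(\pi)$ for $k\le n$. It follows that $R_n(\mathcal P')\ge\eta R_n(W)$, and (12) applies.

(b) The vectors $g_{P_t}$ of Section II lie in a separable Hilbert space, which we identify with a subspace of $\ell_2$. Let $P''_t$ be the law of a standard Gaussian sequence shifted by $g_{P_t}$. Writing $S=S(P_s,P_t)$, we have

$$S(P''_s,P''_t)=1-e^{-S/4}\in[S/5,\,S/4],\qquad D(P''_t\|P''_s)=S/2 .$$

Since $e^{-nS/2}\ge(1-S)^{n/2}$, the right side of (18) for $\mathcal P''$ is at most the left side for $\mathcal P$. ∎

Finally we turn to covering numbers. Let $N(x)$ be the least number of sets of $\Delta$-diameter at most $x$ which cover $\mathcal P$.

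**Corollary 2:** For every set $\mathcal P$ of distributions,

$$\max\{R_n/n,\ r_n\}\le\int_0^{1/n}\log N(x)\,dx . \tag{20}$$

In particular, if $\log N(x)\le Kx^{-\beta}$ with $0<\beta<1$, then

$$R_n\le\frac{K\,n^\beta}{1-\beta},\qquad r_n\le\frac{K\,n^{\beta-1}}{1-\beta}.$$

For every $\beta>0$ there is a family with $\log N(x)$ of order $x^{-\beta}$ as $x\to0$ which attains these orders if $\beta<1$, and has $R_n=r_n=\infty$ for all $n$ if $\beta\ge1$.

*Proof:* The upper bounds follow from (11) and Lemma 1(b).

For the example, let $t$ range over infinite binary sequences. Let $P_t$ be the law of the word $(t_1,\dots,t_L)$, where the length $L$ is random with $\Pr(L\ge k)=a_k=k^{-1/\beta}$. If $s$ and $t$ first differ at position $k$, then $\Delta(P_s,P_t)=2a_k$. Thus $\log N(x)=\log2\cdot\#\{k:2a_k>x\}$, which has the stated order.

Let the first $J$ bits of $t$ be independent and fair, and fix the others. Bit $k$ appears in observation $n+1$ and in no earlier one with probability $a_k(1-a_k)^n$. The minimax risk is at least the conditional mutual information between $t$ and observation $n+1$ given the first $n$ observations. Letting $J\to\infty$, we get

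$$r_n\ge\log2\sum_ka_k(1-a_k)^n\ge\frac{\log2}2\sum_{k\ge(2n)^\beta}k^{-1/\beta}.$$

The last sum has order $n^{\beta-1}$ if $\beta<1$, and diverges otherwise. The claims for $R_n$ follow from (3) and the fact that $r_n$ is non-increasing. ∎

## VI. Discussion

The starting point for Theorem 1 was Topsøe's comparison [19] of $D(P\|Q)$ with $\sum_k2^k\Delta(M_k,Q)$, where $M_k=2^{-k}P+(1-2^{-k})Q$. The terms of that series are values of the function (7) in disguise. With $\tau=2^{-k-1}$,

$$w\Big(\frac\tau{1-\tau}\Big)=\tau\Big(1-(1-\tau)\,2^k\Delta(M_k,Q)\Big).$$

So the successive midpoints record masses in the extremal mixture. The integrand in (7) is a parallel sum, and such sums also underlie Kosaki's variational formula for relative entropy [13]. That formula is a supremum over step functions, whereas (6) is a minimum over mixtures. The metric $\sqrt S$ is familiar in quantum information theory [7].

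Le Cam [14] and Birgé [2] bounded the Hellinger risk by means of metric entropy alone. For divergence, the standard upper bounds need more information. Barron's bound [1] and the right side of (18) use neighbourhoods defined by divergence itself. Haussler and Opper [9] and Yang and Barron [21] pass from Hellinger entropy to upper bounds under moment or boundedness conditions on densities. Pairwise comparisons of $D$ with $h^2$ under such conditions are given in [20], [3] and, recently, by Kaji [11].

Sharp results are also known for particular structures. These include Gaussian location families (Mourtada [16]), Gaussian mixtures (Jia, Polyanskiy and Wu [10]), and mixtures of finitely many arbitrary densities (Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [5]). Inequalities (9) and (11) require neither likelihood conditions nor special structure. Theorem 4(b) is a short consequence of (18), included to complete the picture.

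Our bounds do not replace the earlier ones when likelihood ratios are well behaved. With entropy of order $x^{-\beta}$, the conditions of [21] give the risk $n^{-1/(1+\beta)}$, which is smaller than $n^{\beta-1}$. Corollary 2 shows exactly what may be lost when those conditions are dropped.

Majorizing measures are due to Fernique [6], and their necessity for Gaussian processes to Talagrand [17]. Our functional is of the same type as the square of the functional $\gamma_{2,2}$ in [18]. Lemma 3 adapts Talagrand's greedy partitioning scheme. The extraction of nearly ultrametric subsets, and the fixed point argument in Lemma 1, follow ideas in [17] and in Mendel and Naor [15]. Information-theoretic treatments of majorizing measures for random processes are given by Chu and Raginsky [4] and Zadik [22]. The new points here are the identity (6) and the characterization of extremal capacity, redundancy and risk.

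As for Gaussian processes, covering numbers cannot replace majorizing measures. Let $T$ be the disjoint union of sets $T_k$ with $\lfloor\exp4^k\rfloor$ points, $k\ge1$. For distinct $s\in T_k$ and $t\in T_l$, put $d(s,t)=2^{-\min(k,l)}$. The entropy integral of Lemma 1(b) diverges. However, spreading mass $2^{-k}$ uniformly over $T_k$ and applying Lemma 1(a) gives $\Gamma_1<\infty$. Uniform distributions on the $T_k$ show that $\Gamma_\delta$ does not tend to $0$. Hence the two criteria in Corollary 1 are different.

Some limitations should be noted. The constant $10^{-6}$ has not been optimized. The families in Theorems 3(b) and 4(a) depend on $n$, and we do not know whether one family can serve for all $n$. Theorem 4(a) concerns redundancy only, and its analogue for risk is false: a fixed finite family has exponentially small $r_n$, while $\Gamma_{1/n}$ has order $1/n$ as soon as there are two distinct members.
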